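# Consistent but Not Always Normal: A Theoretical Study of the Predictive Recursion Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive recursion fits a mixture model in one pass through the data. When the kernel has an unknown parameter, Martin and Tokdar (2011) proposed estimating it by maximizing the product of the recursion's predictive densities. Simulations suggest that this estimator is consistent and asymptotically normal, but both properties have remained open. We settle them. The estimator is strongly consistent, even under misspecification. With weights of order $n^{-\gamma}$, $1/2<\gamma<1$, its worst-case rate under quadratic identification is $n^{-(1-\gamma)/2}$, up to a logarithmic factor. Asymptotic normality holds on nondegenerate finite supports and is false in general, even for a positive continuous mixing density.

## 1 Introduction

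Many mixture models combine an unknown mixing distribution with a structural parameter, such as a noise scale or a regression coefficient. Predictive recursion (PR) estimates the mixing distribution cheaply (Newton et al., 1998; Newton, 2002). Its predictive densities also define a criterion for the structural parameter, the *PR marginal likelihood* (Martin and Tokdar, 2011). This criterion is known to converge at each fixed parameter value, which gives consistency when there are finitely many values. On a continuum, every value runs its own nonlinear recursion on the same data, and the maximizer could exploit an exceptional run. Martin (2018, Section 4) records general consistency as unresolved and reports numerical evidence for both consistency and asymptotic normality. Does the estimator have these properties?

We show that it has the first and can lack the second. Our bargaining terminology follows the analysis of generative retraining by Falahati et al. (2026). They tilt a distribution by a randomly chosen reward and, for well-separated rewards, identify the limit as a Nash bargaining solution. PR has the same form, with one reward for each possible observation. Appendix A discusses earlier work.

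**Relevance to statistical practice.** The PR marginal likelihood is used in multiple testing and robust regression (Martin, 2018, Section 5). Our results give conditions under which its maximizer is a valid point estimate. They also show that root-$n$ confidence intervals need further justification.

Our contributions are the following.

**(1) Consistency.** For a continuous kernel, the usual conditions for PR, imposed only at the target parameter, imply strong consistency.

**(2) The sharp rate exponent.** We give a uniform rate for the criterion and a rate for its maximizer. A model with four outcomes attains the latter exponent.

**(3) Normality and its failure.** We prove asymptotic normality on finite supports under an outside-domination condition. We then construct a model with a positive mixing density in which a sample mean is root-$n$ normal and the PR estimator is not root-$n$ consistent.

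## 2 Predictive Recursion with a Structural Parameter

### 2.1 Recursion Dynamics

**Setup.** Let $X,X_1,X_2,\dots$ be i.i.d. Let $\Theta$ and $U$ be compact metric spaces. The kernel $k_{\theta,u}(x)>0$ is measurable in $x$ and continuous in $(\theta,u)$. For a probability measure $p\in\mathcal P(U)$, write $m_{\theta,p}=\int k_{\theta,u}\,p(du)$. The law of $X$ need not belong to this model.

**Recursion.** Fix $p_0$ with full support and weights $w_i\in(0,1)$ with $w_i\to0$. Put $T_n=\sum_{i\le n}w_i$. For each $\theta$, start from $p_0^\theta=p_0$ and set
$$
p_i^\theta(du)=p_{i-1}^\theta(du)\Big[1-w_i+w_i\frac{k_{\theta,u}(X_i)}{m_{\theta,p^\theta_{i-1}}(X_i)}\Big].
$$

**Estimator.** Let $\hat\theta_n$ be any measurable maximizer of
$$
\ell_n(\theta)=\sum_{i\le n}\log m_{\theta,p^\theta_{i-1}}(X_i).
$$
Dividing the kernel by a positive function of $x$ changes neither the recursion nor $\hat\theta_n$. Outside the examples, we therefore normalize $\max_{\theta,u}k_{\theta,u}(x)=1$.

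**Definition 1 (Nash welfare).** Let $W(\theta,p)=\mathbb E\log m_{\theta,p}(X)$ and $\Phi(\theta)=\max_pW(\theta,p)$. Write $p_\theta^*$ for a maximizer, $m^*_\theta=m_{\theta,p^*_\theta}$, and $\Theta^*=\arg\max\Phi$.

These maxima exist because $W$ is upper semicontinuous, by Fatou's lemma. Maximizing $\Phi$ amounts to minimizing the Kullback–Leibler divergence from the data distribution to the model. The consistency conjecture says that $\hat\theta_n$ approaches $\Theta^*$.

**Assumption 1 (Standard conditions).**

(i) $\sum w_i=\infty$ and $\sum w_i^2<\infty$.

(ii) For some $\theta_0\in\Theta^*$, $\Phi(\theta_0)>-\infty$ and $\sup_{u,u'}\mathbb E[(k_{\theta_0,u}/k_{\theta_0,u'})^2(X)]<\infty$.

**Assumption 2 (Quantitative conditions).**

(i) $\Theta\subset\mathbb R^d$, and $w_i=(i+1)^{-\gamma}$ with $1/2<\gamma<1$.

(ii) $\log k_{\theta,u}(x)$ is $\Lambda(x)$-Lipschitz in $(\theta,u)$, and $\mathbb Ee^{c\Lambda(X)}<\infty$ for some $c>0$.

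(iii) $B(x)=\max_{\theta,u,u'}k_{\theta,u}(x)/k_{\theta,u'}(x)$ satisfies $\mathbb EB(X)^2<\infty$.

(iv) For some $c,C>0$, every ball of radius $r\le1$ in $U$ has $p_0$-mass at least $cr^C$.

Assumption 2 implies Assumption 1. For example, conditions (ii)–(iv) hold for sub-Gaussian data and the kernel $N(u,\theta)$, with $u$ and $\theta>0$ in compact intervals and $p_0$ uniform.

## 3 Theoretical Results

The argument has four parts. (i) At a fixed parameter, the recursion earns the Nash welfare. (ii) It moves too slowly to earn more at any parameter, even one chosen after seeing the data. (iii) The bargaining inequality makes this quantitative. (iv) When the bargaining solution is locally attracting, the cost of learning it has a negligible derivative in $\theta$. All proofs are in Appendix B.

### 3.1 Recursion as Bargaining

A PR step is the large-pool curation update of Falahati et al. with two rewards. The reward $u\mapsto\log k_{\theta,u}(X_i)$ has weight $w_i$, and a constant reward has weight $1-w_i$. Over time, each possible observation $x$ acts as a party with utility $m_{\theta,p}(x)$, and $W$ is the logarithm of the weighted Nash product. The next three lemmas are known facts in this language.

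**Lemma 1 (Bargaining inequality).** *If $\Phi(\theta)>-\infty$, then $\mathbb E[m_{\theta,q}(X)/m_\theta^*(X)]\le1$ for every $q\in\mathcal P(U)$.*

**Lemma 2 (One-step regret).** *Fix $\theta$ and $q$, and suppose $D_i=\mathrm{KL}(q\|p_i^\theta)$ is finite at $i=0$. With $\rho_u=k_{\theta,u}(X_i)/m_{\theta,p^\theta_{i-1}}(X_i)$,*
$$
w_i\log\frac{m_{\theta,q}(X_i)}{m_{\theta,p^\theta_{i-1}}(X_i)}\le D_{i-1}-D_i+Cw_i^2\int(\rho_u-1)^2q(du),
$$
*where $C$ depends only on the weights.*

**Lemma 3 (Pointwise limit; Martin and Tokdar, 2009, 2011).** *Under Assumption 1, both $W(\theta_0,p_n^{\theta_0})$ and $\ell_n(\theta_0)/n$ converge to $\Phi(\theta_0)$ almost surely.*

### 3.2 No Parameter Outperforms Its Bargain

Consistency needs an upper bound that holds at all parameters simultaneously. This bound requires no moment condition.

**Theorem 1 (Strong consistency).** *For every nonempty closed $F\subseteq\Theta$, almost surely*
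$$
\limsup_{n\to\infty}\ \sup_{\theta\in F}\frac{\ell_n(\theta)}n\le\max_{\theta\in F}\Phi(\theta).
$$
*Consequently, under Assumption 1, $\operatorname{dist}(\hat\theta_n,\Theta^*)\to0$ almost surely.*

### 3.3 Counting the Trajectories

Up to time $n$, the continuum of recursions can be approximated by $e^{O(T_n)}$ of them. Lemma 1 gives each an exponential tail bound, which is strong enough for a union bound.

Let $\mathcal N_n$ be a $1/n$-net of $\Theta$ with $O(n^d)$ points, and let $[\theta]$ be a point of $\mathcal N_n$ nearest to $\theta$. Put $\ell_n^*(\theta)=\sum_{i\le n}\log m_\theta^*(X_i)$.

**Lemma 4 (Uniform bargaining bound).** *Under Assumption 2, almost surely $\sup_\theta\{\ell_n(\theta)-\ell_n^*([\theta])\}\le CT_n$ for all large $n$.*

**Theorem 2 (Uniform rate).** *Under Assumption 2, almost surely*
$$
\sup_{\theta\in\Theta}\Big|\frac{\ell_n(\theta)}n-\Phi(\theta)\Big|=O(n^{\gamma-1}\log n).
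$$
*If also $\Phi(\theta_0)-\Phi(\theta)\ge c|\theta-\theta_0|^2$ on $\Theta$ for some $c>0$, then almost surely*
$$
|\hat\theta_n-\theta_0|=O\big(n^{-(1-\gamma)/2}\sqrt{\log n}\big).
$$

For the common choice $\gamma=2/3$, the exponent is $1/6$. Section 4.1 shows that it cannot be improved.

### 3.4 Normality Under Outside Domination

A faster rate is possible when unused components lose mass geometrically and the remaining components can be told apart.

**Assumption 3 (Nondegenerate finite support).** Assumption 2 holds, $U$ is finite, and $\theta_0$ is an interior point of $\Theta$. Let $S$ be the support of $p^*_{\theta_0}$.

(i) On a neighborhood of $\theta_0$, $\log k_{\theta,u}$ is infinitely differentiable in $\theta$. The supremum of the absolute value of each derivative on that neighborhood has all moments, as does $B(X)$.

(ii) The random variables $k_{\theta_0,u}(X)$, $u\in S$, are linearly independent.

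(iii) *Outside domination:* $\mathbb E[k_{\theta_0,u}(X)/m^*_{\theta_0}(X)]<1$ for $u\notin S$.

Condition (iii) is a local version of the condition of the same name in Falahati et al. The next proposition does not require $\theta_0\in\Theta^*$.

**Proposition 3 (Flat regret).** *Under Assumption 3, $p^*_\theta$ is unique and smooth near $\theta_0$. There is $a<1/2$ such that, almost surely, for some closed ball $V$ centered at $\theta_0$,*
$$
\|\ell_n-\ell_n^*\|_{C^2(V)}=O(n^a).
$$

**Theorem 4 (Asymptotic normality).** *Suppose Assumption 3 holds, $\Theta^*=\{\theta_0\}$, and $J=-\nabla^2\Phi(\theta_0)$ is positive definite. Let $\Sigma$ be the covariance of $\nabla_\theta\log m^*_\theta(X)$ at $\theta_0$. Then*
$$
\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,J^{-1}\Sigma J^{-1}),\qquad -n^{-1}\nabla^2\ell_n(\hat\theta_n)\to J\quad\text{a.s.}
$$

In a correctly specified model, the information identity gives $\Sigma=J$. Confidence intervals based on the curvature of $\ell_n$ are then asymptotically valid.

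## 4 Counterexamples

Both models below are correctly specified, have bounded likelihood ratios, and satisfy all the hypotheses of Theorem 2 with $\theta_0=0$. Each observation contains a sign $Z$ with mean $\theta$. The sample mean of the $Z_i$ is therefore root-$n$ consistent and asymptotically normal.

### 4.1 A Vanishing Random Effect

Let $X=(Y,Z)\in\{\pm1\}^2$, $\Theta=[-\frac14,\frac14]$ and $U=[0,\frac14]$. Take $p_0$ uniform and
$$
k_{\theta,u}(y,z)=\tfrac14(1+z\theta)\big(1+y(\theta+u)\big).
$$
Here $Z$ is a control response, and $Y$ is a treated response with a nonnegative random effect. The truth is $\theta=0$ and $u\equiv0$. The $Z$ factor alone gives $\Phi(0)-\Phi(\theta)\ge\theta^2/2$.

**Theorem 5 (The exponent is sharp).** *In this model, for every $\gamma\in(1/2,1)$, almost surely*
$$
\liminf_{n\to\infty}n^{(1-\gamma)/2}|\hat\theta_n|>0.
$$

The recursion removes the spurious effect slowly, and the estimator shifts $\theta$ to compensate.

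### 4.2 A Positive Mixing Density

Normality can also fail without a point mass. We combine countably many two-basin recursions, of the kind studied by Falahati et al., whose leakage is increasingly close to total.

Let $U=\{\pm1\}^{\mathbb N}$ with the uniform product measure $p_0$. Let $\Theta=[-\frac12,\frac12]$ and $\pi_j=2^{-j}$ for $j\ge1$. Given $0<\varepsilon_j\le2^{-j-2}$, define a kernel for $X=(N,Y,Z)\in\mathbb N\times\{\pm1\}^2$ by
$$
k_{\theta,u}(j,y,z)=\tfrac14\pi_j(1+z\theta)\big(1+y\varepsilon_j[u_j+\pi_j(1+\theta)]\big).
$$
The truth is $\theta=0$ with the positive continuous mixing density $\prod_j(1-\pi_ju_j)$. Under it, $N,Y,Z$ are independent and $Y,Z$ are fair signs. Assumption 2 holds for the metric $2^{-\min\{j:u_j\ne u'_j\}}$, and $\Phi(\theta)=\frac12\log(1-\theta^2)+\text{const}$.

**Theorem 6 (Failure of root-$n$ consistency).** *For every $\gamma\in(1/2,1)$, there are a choice of $(\varepsilon_j)$ and deterministic $n_j\to\infty$ such that, almost surely,*
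$$
|\hat\theta_{n_j}|\ge n_j^{\gamma-1}(\log n_j)^{-2}\quad\text{for all large }j.
$$
*In particular, $\sqrt{n_j}\,|\hat\theta_{n_j}|\to\infty$.*

## 5 Conclusion

The PR marginal likelihood finds the correct parameter, but the cost of learning the mixing distribution can bias it by much more than $n^{-1/2}$. Thus the consistency conjecture is true and general asymptotic normality is false.

Some finer questions remain. Our rate bounds differ by $\sqrt{\log n}$, and for $\gamma=1$ we prove only consistency. Our counterexamples identify $\theta$ but only certain moments of the mixing distribution. We do not decide normality for specific infinite-dimensional models, such as Gaussian random intercepts.

## Impact Statement

This work is theoretical. Its practical message is that standard errors obtained from the PR marginal likelihood need model-specific justification.

## References

- Algoet, P. and Cover, T. (1988). Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Ann. Probab.* 16.
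- Dawid, A. P. (1984). Statistical theory: the prequential approach. *J. R. Stat. Soc. A* 147.
- Dixit, V. and Martin, R. (2021). Revisiting consistency of a recursive estimator of mixing distributions. arXiv:2110.02465.
- Dixit, V. and Martin, R. (2023). Anytime valid and asymptotically optimal inference driven by predictive recursion. arXiv:2309.13441.
- Falahati, A., Mohammadi Amiri, M., Larson, K. and Golab, L. (2026). Curated synthetic data doesn't have to collapse. *ICML*; arXiv:2605.07724.
- Flores, B. (2026). Newton's algorithm as a gradient flow. arXiv:2604.13341.
- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.
- Kushner, H. and Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer.
- Lin, J. and Tokdar, S. (2026). Fast semiparametric density regression with weight-localized predictive recursion. arXiv:2605.02146.
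- Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
- Martin, R. (2012). Convergence rate for predictive recursion estimation of finite mixtures. *Statist. Probab. Lett.* 82.
- Martin, R. (2018). On nonparametric estimation of a mixing density via the predictive recursion algorithm. arXiv:1812.02149.
- Martin, R. and Tokdar, S. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electron. J. Statist.* 3.
- Martin, R. and Tokdar, S. (2011). Semiparametric inference in mixture models with predictive recursion marginal likelihood. *Biometrika* 98.
- Murphy, S. and van der Vaart, A. (2000). On profile likelihood. *JASA* 95.
- Newton, M. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A* 64.
- Newton, M., Quintana, F. and Zhang, Y. (1998). Nonparametric Bayes methods using predictive updating. In *Practical Nonparametric and Semiparametric Bayesian Statistics.* Springer.
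- Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Tokdar, S., Martin, R. and Ghosh, J. K. (2009). Consistency of a recursive estimate of mixing distributions. *Ann. Statist.* 37.

# Appendix

**Appendix map.** Appendix A reviews related work. Appendix B gives notation and proofs.

## A Related Work

**Predictive recursion with a fixed kernel.** Tokdar et al. (2009) and Martin and Tokdar (2009) established consistency using a Kullback–Leibler potential and almost-supermartingales. Our proofs of Lemmas 2 and 3 follow their method. Martin (2012) treated finite supports, and Dixit and Martin (2021) weakened the moment condition. Flores (2026) gives a gradient-flow interpretation, and Lin and Tokdar (2026) extend PR to density regression. Orseau et al. (2017) prove pathwise regret bounds for the same update.

**Structural parameters.** The closest work is Martin and Tokdar (2011), which introduced $\ell_n$ and proved its pointwise limit. The criterion is a prequential likelihood (Dawid, 1984). The compactness argument in Theorem 1 adapts Kiefer and Wolfowitz (1956). The comparison with $\ell_n^*$ parallels profile likelihood theory (Murphy and van der Vaart, 2000), and the block averaging is standard in stochastic approximation (Kushner and Yin, 2003).

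**Bargaining and curation.** We take the language of bargaining, outside domination, and two-basin leakage from Falahati et al. (2026). Their theorems concern a deterministic recursion, and our proofs do not invoke them. Lemma 1 is the classical optimality condition for mixtures (Lindsay, 1983). Its supermartingale consequence is familiar from log-optimal investment (Algoet and Cover, 1988). Dixit and Martin (2023) use PR likelihood ratios for sequential testing.

**Summary.** What is new here is control of the whole family of recursions indexed by $\theta$, together with the rates, limit theorem and counterexamples for its maximizer.

## B Proofs

### B.1 Notation

We write $B_i=B(X_i)$ and $\Lambda_i=\Lambda(X_i)$. Constants $c,C$ may change between lines. In almost-sure statements, implied constants may depend on the sample path, but never on $n$ or $\theta$. A bound $n^{b+o(1)}$ means $O(n^{b+\epsilon})$ for every $\epsilon>0$. Under Assumption 2, $T_n\sim n^{1-\gamma}/(1-\gamma)$.

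### B.2 The Fixed-Parameter Lemmas

We suppress $\theta$ in this subsection.

**Proof of Lemma 1.** Optimality gives $\mathbb E[t^{-1}\log(1+t(m_q/m^*-1))]\le0$. For $t\le1/2$, the integrand is at least $-2\log2$. It increases to $m_q/m^*-1$ as $t\downarrow0$. Apply monotone convergence. ∎

**Proof of Lemma 2.** We have $D_{i-1}-D_i=\int\log(1+w_i(\rho_u-1))\,q(du)$. Since $\sup_iw_i<1$, there is $C$ with
$$
\log(1+y)\ge y-Cy^2\qquad\text{for }y\ge-\sup_iw_i. \tag{1}
$$
Apply (1), followed by $\int\rho_u\,dq-1\ge\log\int\rho_u\,dq$. ∎

**Proof of Lemma 3.** Jensen's inequality, applied to the numerator and the denominator separately, gives $\sup_{p,q}\mathbb E(m_q/m_p)^2<\infty$. Hence the variables $\log(m_p/m_{p_0})(X)$ are bounded in $L^2$, and $W$ is finite and weakly continuous.

Put $\rho_u(x)=k_u(x)/m_{p_{i-1}}(x)$. Then
$$
\frac{m_{p_i}(X)}{m_{p_{i-1}}(X)}=1+w_i(\zeta-1),\qquad \zeta=\int\rho_u(X)\rho_u(X_i)\,p_{i-1}(du).
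$$
Condition on $X_1,\dots,X_{i-1}$. The mean of $\zeta$ is $\int(\mathbb E\rho_u)^2dp_{i-1}\ge1$. Its second moment is bounded, because given $X_i$ it is a ratio of two mixtures at $X$. By (1), the conditional mean of $W(p_i)$ is at least $W(p_{i-1})-Cw_i^2$. Thus $\Phi-W(p_n)+C\sum_{i>n}w_i^2$ is a nonnegative supermartingale, and $W(p_n)$ converges almost surely.

Taking expectations in Lemma 2 and summing gives $\limsup\mathbb EW(p_n)\ge W(q)$ whenever $\mathrm{KL}(q\|p_0)<\infty$. Such $q$ are weakly dense because $p_0$ has full support. So $\liminf\mathbb E[\Phi-W(p_n)]=0$, and Fatou's lemma identifies the almost-sure limit as $\Phi$.

Finally, apply the martingale strong law to $\log(m_{p_{i-1}}/m_{p_0})(X_i)$ and the ordinary strong law to $\log m_{p_0}(X_i)$. This gives $\ell_n/n\to\Phi$. ∎

### B.3 Consistency and Rates

**Proof of Theorem 1.** Fix a real number $c>\max_F\Phi$. The functions $f^\epsilon_{\theta,p}=\log(m_{\theta,p}+\epsilon)$ are bounded, and they are continuous in $(\theta,p)$ on the compact set $F\times\mathcal P(U)$. Their expectations decrease to $W$ as $\epsilon\downarrow0$. By compactness, we can fix $\epsilon>0$ with $\max\mathbb Ef^\epsilon_{\theta,p}<c$.

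The uniform law of large numbers for such a family gives a block length $b$ for which the bounded i.i.d. variables
$$
M_j=\max_{(\theta,p)\in F\times\mathcal P(U)}\ \sum_{jb<i\le(j+1)b}f^\epsilon_{\theta,p}(X_i)
$$
satisfy $\mathbb EM_j<bc$.

Since $k\le1$, step $i$ changes the mixture by at most $w_i$, at every $x$ and every $\theta$. For all large $j$, the weights in block $j$ sum to at most $\epsilon$. Within that block,
$$
m_{\theta,p^\theta_{i-1}}\le m_{\theta,p^\theta_{jb}}+\epsilon .
$$
The block therefore contributes at most $M_j$ to $\ell_n(\theta)$, simultaneously for all $\theta\in F$. The early blocks and the final incomplete block contribute at most zero. The strong law gives $\limsup\sup_F\ell_n/n\le c$, proving the first claim.

Now take $F=\{\theta:\operatorname{dist}(\theta,\Theta^*)\ge\delta\}$ for rational $\delta>0$. If $F$ is nonempty, upper semicontinuity gives $\max_F\Phi<\Phi(\theta_0)$. By Lemma 3, $\hat\theta_n\notin F$ eventually. ∎

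**Proof of Lemma 4.** For two parameters, let $\delta_i=\sup_u|\log(dp_i^\theta/dp_i^{\theta'})|$. At step $i$, their values of $\log\rho_u$ differ by at most $\delta_{i-1}+2\Lambda_i|\theta-\theta'|$. The map $y\mapsto\log(1-w_i+w_ie^y)$ is $w_iB_i$-Lipschitz on $(-\infty,\log B_i]$. Therefore
$$
\delta_i\le(1+w_iB_i)\delta_{i-1}+2w_iB_i\Lambda_i|\theta-\theta'|.
$$
Induction gives
$$
\max_{i\le n}\delta_i\le|\theta-\theta'|\exp\Big(\sum_{i\le n}w_iB_i(1+2\Lambda_i)\Big).
$$
By the strong law and summation by parts, the exponent is eventually at most $C_1T_n$, with $C_1$ deterministic.

Let $\mathcal N'_n$ be a net of mesh $e^{-C_1T_n}/n$ with $e^{O(T_n)}$ points. For $(\vartheta,\theta')\in\mathcal N_n\times\mathcal N'_n$, successive conditioning and Lemma 1 give
$$
\mathbb E\prod_{i\le n}\frac{m_{\vartheta,p^{\theta'}_{i-1}}(X_i)}{m^*_\vartheta(X_i)}\le1.
$$
By Markov's inequality and Borel–Cantelli, eventually all these products are at most $n^2|\mathcal N_n||\mathcal N'_n|=e^{O(T_n)}$.

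Given $\theta$, take $\vartheta=[\theta]$ and the nearest $\theta'\in\mathcal N'_n$. The logarithm of the product differs from $\ell_n(\theta)-\ell_n^*([\theta])$ by at most $1+n^{-1}\sum_{i\le n}\Lambda_i=O(1)$. ∎

**Proof of Theorem 2.** The normalization gives $|\log m_{\theta,p}|\le C\Lambda$, and $\Phi$ is Lipschitz. Put $\xi_i(\vartheta)=\log m^*_\vartheta(X_i)-\Phi(\vartheta)$. These variables are centered and uniformly subexponential. Bernstein's inequality and Borel–Cantelli give
$$
\max_{\vartheta\in\mathcal N_n}\Big|\sum_{i\le n}\xi_i(\vartheta)\Big|=O(\sqrt{n\log n}),\qquad
\max_{\vartheta\in\mathcal N_n}\Big|\sum_{i\le n}w_i\xi_i(\vartheta)\Big|=O(\log n). \tag{2}
$$
Let $R_n(\theta)=n\Phi(\theta)-\ell_n(\theta)$. By Lemma 4 and (2), there is an almost surely finite $K$ with
$$
R_n(\theta)\ge-K\sqrt{n\log(n+1)}\quad\text{for all }n\text{ and }\theta. \tag{3}
$$

For the upper bound, let $q=\int p_0(\,\cdot\mid\mathrm{ball}(u,1/n))\,p^*_{[\theta]}(du)$. Then $\mathrm{KL}(q\|p_0)=O(\log n)$ and $\log m_{\theta,q}\ge\log m^*_{[\theta]}-2\Lambda/n$. Sum Lemma 2, using (2) and $\sum w_i^2B_i^2<\infty$. Uniformly in $\theta$,
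$$
w_nR_n+\sum_{i<n}(w_i-w_{i+1})R_i=\sum_{i\le n}w_i(R_i-R_{i-1})\le O(\log n).
$$
By (3), the sum on the left is bounded below, since $\sum_i i^{-1/2-\gamma}\sqrt{\log(i+1)}<\infty$. Hence $R_n\le O(n^\gamma\log n)$, which proves the first claim. The second follows from $\Phi(\theta_0)-\Phi(\hat\theta_n)\le2\sup_\theta|\ell_n/n-\Phi|$. ∎

### B.4 Finite Supports

**Proof of Proposition 3.** Write $\rho_u=k_{\theta,u}/m_{\theta,p}$. A step is $p\mapsto p+w_ig(\theta,p,X_i)$, where $g_u=p_u(\rho_u-1)$. Put $\bar g=\mathbb Eg$. For $\theta$ near $\theta_0$ and $p$ in the simplex, every derivative of $\rho$ and $g$ has an envelope with all moments.

*Step 1: the bargaining solution is attracting.* By strict concavity of the logarithm, all maximizers of $W(\theta_0,\cdot)$ have the same mixture almost surely. Condition (iii) forces them to be supported on $S$, and (ii) makes them equal.

On that face of the simplex, the Hessian $e\mapsto-\mathbb E(\sum_ue_u\rho_u)^2$ is negative definite. The implicit function theorem gives a smooth maximizer on the face for nearby $\theta$. Conditions (ii) and (iii) persist, so this is the unique global maximizer. Also $\bar g(\theta,p^*_\theta)=0$.

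At $(\theta_0,p^*_{\theta_0})$, for $\sum_ue_u=0$,
$$
(D_p\bar g\,e)_u=(\mathbb E\rho_u-1)e_u-p_u^*\,\mathbb E\Big[\rho_u\sum_v\rho_ve_v\Big].
$$
Since $\mathbb E\rho_u=1$ on $S$, vectors supported on $S$ form an invariant subspace. On it, the map is self-adjoint and negative definite for the inner product $\sum_Se_ue'_u/p^*_u$. On the quotient it is diagonal, with negative entries by (iii). Thus all eigenvalues are negative.

By Lyapunov's theorem and continuity, there are a Euclidean norm and $c,r>0$ such that
$$
\|I+\tau D_p\bar g\|\le1-2c\tau,\qquad \mathbb E\rho_u\le1-2c\quad(u\notin S), \tag{4}
$$
for all small $\tau>0$, all $\theta$ near $\theta_0$, and all $|p-p^*_\theta|\le r$.

*Step 2: averaging over blocks.* Divide time into blocks $(s,s']$ with $s'=s+\lceil s^{2\gamma/3}\rceil$. On a block, $\tau=\sum w_i\asymp s^{-\gamma/3}$ and $(\sum w_i^2)^{1/2}\asymp\tau^2$. Almost surely, each envelope is at most $s^{o(1)}$ on the block.

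Let $f$ be $\rho$, $g$, or a first derivative of $g$. Apply the Marcinkiewicz–Zygmund inequality with arbitrarily high moments on a net of mesh $1/s$, followed by Borel–Cantelli. This gives
$$
\sup_{\theta,p}\Big|\sum_{s<i\le s'}w_i\{f(\theta,p,X_i)-\mathbb Ef(\theta,p,X)\}\Big|\le\tau^2s^{o(1)}. \tag{5}
$$

Let $\Psi_s(\theta,p)$ be the composition of the block's steps. For every fixed order $l$,
$$
\|\Psi_s-p\|_{C^l}\le\tau s^{o(1)},\qquad\|\Psi_s-p-\tau\bar g\|_{C^1}\le\tau^2s^{o(1)}. \tag{6}
$$
Indeed, while a partial composition is within $1$ of $p$ in $C^l$, the chain rule bounds the next increment by $w_is^{o(1)}$. Induction proves the first bound, also for partial compositions. Replacing the intermediate states by $p$ then costs $\tau^2s^{o(1)}$ in $C^1$, and (5) gives the second bound.

*Step 3: trajectories and their derivatives.* By (4) and (6), for large $s$ we have $\|D_p\Psi_s\|\le1-c\tau$ on the region in (4). Hence $e_s=|p_s^\theta-p^*_\theta|\le r$ implies
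$$
e_{s'}\le(1-c\tau)e_s+\tau^2s^{o(1)}\le r.
$$
The proof of Lemma 3 does not use $\theta_0\in\Theta^*$, so it gives $p_n^{\theta_0}\to p^*_{\theta_0}$. Choose a late block start at which $e_s<r$ for $\theta_0$. By continuity, this also holds on a closed ball $V$ centered at $\theta_0$. All trajectories with $\theta\in V$ then remain in the region at block starts.

Any nonnegative sequence with $x_{s'}\le(1-c\tau)x_s+C\tau s^b$ is $O(s^b)$, because $(s'/s)^b=1+o(\tau)$. Consequently $e_n\le n^{-\gamma/3+o(1)}$ on $V$.

For $u\notin S$, (4)–(6) show that $\log p^\theta(u)$ decreases by at least $c\tau$ in each late block. Thus $p_n^\theta(S^c)=O(e^{-cT_n})$. Bounding relative entropy by the chi-square divergence gives
$$
\mathrm{KL}(p^*_\theta\|p^\theta_n)\le Ce_n^2+p_n^\theta(S^c)\le n^{-2\gamma/3+o(1)}. \tag{7}
$$

Now differentiate $p^\theta_{s'}=\Psi_s(\theta,p_s^\theta)$ a total of $l\ge1$ times. The highest derivative of $p_s^\theta$ is multiplied by $D_p\Psi_s$. Every other term is a derivative of $\Psi_s-p$ times a product of lower derivatives. Induction on $l$, using the same scalar recursion, gives $\|p_n^\theta\|_{C^l(V)}\le n^{o(1)}$. Therefore
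$$
\|\ell_n-\ell_n^*\|_{C^l(V)}\le n^{1+o(1)}\quad\text{for every }l. \tag{8}
$$

*Step 4: interpolation.* Apply Lemma 2 with $q=p^*_\theta$, divide by $w_i$, and sum by parts. By (7),
$$
\ell_n^*-\ell_n\le\frac{D_0}{w_1}+\sum_{i<n}D_i\Big(\frac1{w_{i+1}}-\frac1{w_i}\Big)+C\sum_{i\le n}w_iB_i^2\le n^{\gamma/3+o(1)}+O(T_n).
$$
Smoothness gives $|\ell_n^*(\theta)-\ell_n^*([\theta])|=O(1)$ on $V$, so Lemma 4 gives $\ell_n-\ell_n^*\le O(T_n)$. Hence $\|\ell_n-\ell_n^*\|_{C^0(V)}=O(n^{a_0})$ for some $a_0<1/2$.

Combine this with (8) and the Landau–Kolmogorov inequality on a ball,
$$
\|f\|_{C^2}\le C_l\|f\|_{C^0}^{1-2/l}\|f\|_{C^l}^{2/l}.
$$
For large $l$, the resulting exponent is below $1/2$. ∎

**Proof of Theorem 4.** By Theorem 1, $\hat\theta_n\to\theta_0$, so eventually $\hat\theta_n$ is interior to $V$ and $\nabla\ell_n(\hat\theta_n)=0$. Proposition 3 gives $\nabla\ell_n^*(\hat\theta_n)=o(\sqrt n)$. The uniform law of large numbers gives $n^{-1}\nabla^2\ell_n^*\to\nabla^2\Phi$ near $\theta_0$. Taylor expansion now yields
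$$
(J+o(1))\sqrt n(\hat\theta_n-\theta_0)=n^{-1/2}\nabla\ell_n^*(\theta_0)+o(1).
$$
The summands on the right are i.i.d., with mean $\nabla\Phi(\theta_0)=0$ and covariance $\Sigma$. The central limit theorem proves the first claim. The second follows from the $C^2$ bound in Proposition 3. ∎

### B.5 The Counterexamples

**Proof of Theorem 5.** Let $\mu_i$ be the mean of $p_i^\theta$. Put
$$
v_i=\theta+\mu_{i-1}\in[-\tfrac14,\tfrac12],\qquad A_n=\sum_{i\le n}\frac{w_iv_i}{1+Y_iv_i}.
$$

*Step 1: reduction to one variable.* The density of $p^\theta_n$ is proportional to $\prod_{i\le n}[1+w_i\sigma_i(u-\mu_{i-1})]$, where
$$
\sigma_i=\frac{Y_i}{1+Y_iv_i}=Y_i-\frac{v_i}{1+Y_iv_i}.
$$
Its logarithmic derivative in $u$ is $-A_n+\sum_{i\le n}w_iY_i+O(\sum w_i^2)$. The series $\sum w_iY_i$ converges almost surely. So this derivative is within a finite $K$ of $-A_n$, for all $n,\theta,u$.

It follows that $p_n^\theta$ lies stochastically between the laws on $U$ with densities proportional to $e^{-(A_n\pm K)u}$. Let $\psi(a)$ be the mean of the law proportional to $e^{-au}$. Then
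$$
\psi(A_n+K)\le\mu_n\le\psi(A_n-K). \tag{9}
$$
Here $a\psi(a)\to1$ as $a\to\infty$. For $a>0$, that law has mean at most $1/a$ and second moment at most $2/a^2$.

*Step 2: growth bounds.* Fix $H\ge1$, and let $|\theta|\le H/\sqrt{T_n}$ and $i\le n$. Every increment of $A$ has size at most $1$. When $A_{i-1}\ge K+\sqrt{T_i}$, the increment is at most $2(H+1)w_i/\sqrt{T_i}$. Since $\sum_{j\le i}w_j/\sqrt{T_j}\le2\sqrt{T_i}$, we obtain $A_i\le C\sqrt{1+T_i}$.

Choose $c_1>0$ with $\psi(a+K)\ge c_1/(1+a)$ for $a\ge0$, and put $L=c_1\sqrt{T_n}/(2H)$. Whenever $1\le1+A_{i-1}\le L$, we have $v_i\ge c_1/[2(1+A_{i-1})]$. So $(1+A)^2$ increases by at least $2c_1w_i/3$ at that step. For large $n$, once $1+A$ exceeds $L$ it cannot fall below $L-1$. Hence $1+A_i\ge c\sqrt{1+T_i}$, and Step 1 gives
$$
\int u^2\,p_i^\theta(du)\le\frac C{1+T_i}. \tag{10}
$$

*Step 3: the scaling limit.* Let $\theta_n\sqrt{T_n}\to h\in\mathbb R$. Define $\alpha_n(T_i/T_n)=A_i/\sqrt{T_n}$ and interpolate linearly. By (9) and Step 2, on each interval $[\epsilon,1]$ its slope is $h+1/\alpha_n+o(1)$. By Arzelà–Ascoli, every subsequence has a limit point solving $\alpha'=h+1/\alpha$, with $c\sqrt t\le\alpha(t)\le C\sqrt t$. This solution, denoted $\alpha_h$, is uniquely determined by
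$$
t=\int_0^{\alpha_h(t)}\frac{a\,da}{1+ha}. \tag{11}
$$
Consequently, if $i/n\to s\in(0,1]$, then $\sqrt{T_n}\,v_i\to\Delta_h(s^{1-\gamma})$, where $\Delta_h=h+1/\alpha_h$.

Expand $\log(1+Y_iv_i)=Y_iv_i-v_i^2/2+O(|v_i|^3)$. By (10), the cubic terms sum to $o(n^\gamma)$. Also
$$
|v_{i+1}-v_i|=w_i|\sigma_i|\operatorname{Var}(p^\theta_{i-1})\le\frac{Cw_i}{1+T_{i-1}},
$$
so $(v_i)_{i\le n}$ has total variation $O(\log n)$. The partial sums of the $Y_i$ are $O(\sqrt{n\log n})$ almost surely. Summation by parts gives $\sum Y_iv_i=o(n^\gamma)$.

The $Z$ terms sum to $-n\theta_n^2/2+o(n^\gamma)$. Since $T_nv_i^2\le C(i/n)^{\gamma-1}$, dominated convergence yields
$$
-\frac{2T_n}n\big(\ell_n(\theta_n)+n\log4\big)\to Q(h):=h^2+\int_0^1\Delta_h(s^{1-\gamma})^2\,ds. \tag{12}
$$
This holds on a single event of probability one, for all such sequences $\theta_n$ and along any subsequence.

*Step 4: zero is not optimal.* By (11), $\Delta_h(t)=t^{-1/2}\Delta_{h\sqrt t}(1)$ and $\alpha_h(1)=\sqrt2+\frac23h+O(h^2)$. Hence, uniformly in $t\in(0,1]$,
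$$
\Delta_h(t)^2=\frac1{2t}+\frac{2\sqrt2\,h}{3\sqrt t}+O(h^2).
$$
Thus $Q'(0)>0$, and $Q(h)<Q(0)$ for some $h<0$. If $\sqrt{T_n}\hat\theta_n\to0$ along a subsequence, (12) would give $\ell_n(h/\sqrt{T_n})>\ell_n(\hat\theta_n)$ for large $n$ in that subsequence. This contradicts maximality. ∎

**Proof of Theorem 6.** The law of the data does not depend on $(\varepsilon_j)$.

*Step 1: separating the coordinates.* The update factor at step $i$ depends on $u$ only through $u_{N_i}$. Hence $p_i^\theta$ remains a product measure. Let $\mu_{i,j}$ be the mean of $u_j$, and put $v_{i,j}=\mu_{i-1,j}+\pi_j(1+\theta)$. Up to a term free of $\theta$,
$$
\ell_n(\theta)=\sum_{i\le n}\log(1+Z_i\theta)+\sum_jL_{n,j}(\theta),\qquad L_{n,j}=\sum_{i\le n:\,N_i=j}\log(1+Y_i\varepsilon_jv_{i,j}).
$$
The function $L_{n,j}$ is itself the PR log-likelihood on $\{\pm1\}$ for the kernel $1+\mathbf 1\{N=j\}Y\varepsilon_j[u+\pi_j(1+\theta)]$. This kernel satisfies Assumption 3 at zero, with full support and $m^*_\theta\equiv1$. Proposition 3 gives, for fixed $j$ and $\varepsilon_j$,
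$$
\sup_{|\theta|\le1/T_n}|L'_{n,j}(\theta)|=o(\sqrt n)\quad\text{a.s.} \tag{13}
$$

*Step 2: a coordinate that has barely moved.* Fix $j$ and drop it from the notation for $\varepsilon,\mu,v$. Suppose $\eta=\varepsilon^2T_n\le1$. Let $a_i=\operatorname{artanh}\mu_i$, so $a_0=0$. This changes only when $N_i=j$. In that case, with $\omega=w_i\varepsilon Y_i/(1+Y_i\varepsilon v_i)$,
$$
a_i-a_{i-1}=\frac12\log\frac{1+\omega(1-\mu_{i-1})}{1-\omega(1+\mu_{i-1})}=w_i\varepsilon Y_i+w_i\varepsilon^2f_i(a_{i-1},\theta).
$$
Since $\varepsilon\le1/8$ and $|\omega|\le1/6$, the function $f_i$ and its derivatives up to order two are bounded by an absolute constant. Gronwall's inequality gives, for $i\le n$,
$$
|\partial_\theta a_i|+|\partial^2_\theta a_i|\le C\eta,\qquad|a_i|\le\varepsilon M+C\eta, \tag{14}
$$
where $M=\sup_t|\sum_{i\le t}w_iY_i\mathbf 1\{N_i=j\}|$ is almost surely finite. Differentiating,
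$$
L'_{n,j}=\varepsilon\sum_{i\le n:\,N_i=j}Y_iv_i'-\varepsilon^2\sum_{i\le n:\,N_i=j}\frac{v_iv_i'}{1+Y_i\varepsilon v_i}.
$$

Call the first term $G(\theta)$. Both $G(\theta)$ and $G'(\theta)$ are martingale sums with increments at most $C\varepsilon$. Since $\sup_\Theta|G|\le\int_\Theta(|G|+|G'|)$, we have $\mathbb E\sup_\Theta|G|\le C\varepsilon\sqrt n$.

For $|\theta|\le1/T_n$, (14) shows that each fraction in the second sum is $\pi_j^2+O(\varepsilon(1+M)+\eta+1/T_n)$. If we take $\varepsilon^2=1/(T_n\log n)$ and let $n\to\infty$, then
$$
\sup_{|\theta|\le1/T_n}\Big|\frac{L'_{n,j}(\theta)}{n\varepsilon^2}+\pi_j^3\Big|\to0\quad\text{in probability}. \tag{15}
$$
Here $n\varepsilon^2\asymp n^\gamma/\log n$, which grows faster than $\sqrt n$.

Estimate (14) also shows that all coordinates $l$ with $\varepsilon_l\le1/n$ together contribute at most an absolute constant $C_2$ to $|\ell_n'|$.

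*Step 3: choosing the model.* Put $n_0=1$. Having chosen the first $j-1$ coordinates, take $n=n_j>n_{j-1}$ large and set $\varepsilon_j^2=1/(T_n\log n)$. We require
$$
\varepsilon_j\le\min(2^{-j-2},1/n_{j-1}),\qquad b_j:=\pi_j^3\varepsilon_j^2\ge4n^{\gamma-1}(\log n)^{-2}.
$$
By (13) and (15), we can also require that, with probability at least $1-2^{-j}$,
$$
\Big|\sum_{i\le n}Z_i\Big|+\sum_{l<j}|L'_{n,l}(\theta)|+L'_{n,j}(\theta)+C_2\le-\tfrac34nb_j\quad\text{for all }|\theta|\le1/T_n.
$$

Every later coordinate has $\varepsilon_l\le1/n_j$, so $C_2$ accounts for all of them. The derivative of the $Z$ terms is at most $|\sum Z_i|+2n|\theta|$. On the displayed event, therefore, $\ell_n'(\theta)\le-nb_j/4<0$ throughout $|\theta|\le b_j/4$. This interval is interior to $\Theta$, so it contains no maximizer. Borel–Cantelli completes the proof. ∎
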